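# Computing Set Tolerances by Iterating Single Tolerances

Claude

*Autonomous unpublished manuscript*

**Abstract**

The set upper tolerance is the largest total cost increase that can be distributed over a set of elements of an optimal solution without destroying its optimality. An obvious way to distribute an increase is to raise the elements one after another, each by its current single tolerance. We ask for which families of feasible solutions this procedure gives the set tolerance, for all real costs, all sets and all orders. For cost functions of type sum, we show that this happens exactly when the set tolerances are always submodular, and exactly when one type of triangular face is absent from the polytope of feasible solutions. Our main result classifies the families for which the procedure is exact for both upper and lower tolerances, assuming that no feasible solution contains another. Up to constant and duplicated elements, they are the direct sums of a matroid, a closure (minimum cut) problem, and copies of one exceptional problem with four elements. Without this assumption, we characterize the families through the affine hulls of their faces. We also determine all families for which the two classical formulas for single tolerances extend to sets.

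*Keywords:* Sensitivity analysis, Set tolerance, Submodularity, Matroid, Ring family, 0/1-polytope

## 1. Introduction

A *single tolerance* measures how far the cost of one element can move before an optimal solution of a combinatorial minimization problem loses its optimality [5]. Jäger and Turkensteen [7] introduced *set tolerances*, which measure the largest total change over a set of elements. For cost functions of type sum, they showed that a set tolerance lies between the maximum and the sum of the single tolerances of its elements, and they asked whether it can be computed from single tolerances. The definitions were later extended to arbitrary sets [8]. Jäger and Panasenko [6] give linear programs for set tolerances, exact formulas for sets of two and three elements, and results for the Minimum Spanning Tree Problem (MSTP).

Related quantities occur in procurement auctions. There the sum of the single upper tolerances is the overpayment of the Vickrey–Clarke–Groves mechanism, and the cost increases that preserve optimality define payment benchmarks [3, 9]; see also [1]. The closest earlier classification is due to Karlin, Kempe and Tamir [9]. They showed that, on monopoly-free set systems, this mechanism has frugality ratio one exactly when the minimal feasible sets are the bases of a matroid. That result concerns the case in which single tolerances simply add up.

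In this work we allow single tolerances to interact. We raise the cost of one element by its single upper tolerance, recompute the tolerance of the next element, raise its cost, and so on. Our question is:

> *For which problems does this iteration always produce the set tolerance?*

The link between such greedy procedures and submodularity goes back to Edmonds [2]. The task here is to find the families of feasible solutions for which the procedure succeeds under every cost function. All our results concern cost functions of type sum with arbitrary real costs. They are as follows:

- The iteration is always exact for upper tolerances if and only if the set upper tolerances are always submodular. It suffices to check sets of three elements, or to exclude one type of triangular face. The analogue holds for lower tolerances (Theorem 1, Corollary 1).
- The iteration is always exact for both tolerances if and only if every minimal equation of every face is a cardinality equation or identifies two elements. The polytope is then described by cardinality and precedence constraints (Theorem 3).
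- If no feasible solution contains another, the families with this two-sided property can be listed. Up to constant and duplicated elements, they are the direct sums of a matroid, a closure problem, and copies of the family $\{\{1,2\},\{1,3\},\{1,4\},\{3,4\}\}$ (Theorem 4).
- For arbitrary families, we determine when set tolerances always equal the cost of excluding, or including, the whole set (Theorems 2 and 5).

Matroids and closure problems are the basic 0/1 examples of M-convexity and L-convexity [10]. Theorem 4 shows that one requirement from sensitivity analysis leads to both, and to just one further building block.

Section 2 fixes the notation, and Section 3 gives two examples. Section 4 proves the criteria in terms of triangles. Section 5 studies faces, and Section 6 contains the classifications. Section 7 applies the results to standard problems, and Section 8 lists open questions.

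## 2. Notations and Definitions

### 2.1. Set Tolerances

An *instance* $\mathcal P=(\mathcal E,D,c,f_c)$ consists of a finite ground set $\mathcal E$, a nonempty *family* $D\subseteq2^{\mathcal E}$ of feasible solutions, and costs $c\in\mathbb R^{\mathcal E}$. The objective is $f_c(S)=c(S)$, where $x(A):=\sum_{e\in A}x_e$ for any vector $x$. We allow $\emptyset\in D$.

The optimal value is $f_c(\mathcal P)$. For $M\subseteq D$, $f_c(M)$ is the smallest cost of a member of $M$, with $f_c(M)=+\infty$ if $M$ has no member. We put
$$D_-(E):=\{S\in D\mid S\cap E=\emptyset\},\qquad D_+(E):=\{S\in D\mid E\subseteq S\}.$$

Let $S^\star$ be optimal. The *set upper tolerance* of $E\subseteq S^\star$ and the *set lower tolerance* of $E\subseteq\mathcal E\setminus S^\star$, as defined in [7], can be written as
$$u_{\mathcal P}(E)=\sup\{\alpha(E)\mid \alpha\in\mathbb R_{\ge0}^E,\ \alpha(E\setminus S)\le c(S)-c(S^\star)\text{ for all }S\in D\},\tag{1}$$
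$$l_{\mathcal P}(E)=\sup\{\alpha(E)\mid \alpha\in\mathbb R_{\ge0}^E,\ \alpha(E\cap S)\le c(S)-c(S^\star)\text{ for all }S\in D\}.\tag{2}$$

An element is *constant* in $D$ if it lies in all members or in none. A set tolerance is infinite exactly if $E$ contains a constant element [7, Theorems 10 and 18]. **We therefore consider tolerances only for sets without constant elements.** The suprema are then attained.

For $E=\{e\}$ we obtain the single tolerances, which satisfy [5]
$$u_{\mathcal P}(e)=f_c(D_-(\{e\}))-f_c(\mathcal P),\qquad l_{\mathcal P}(e)=f_c(D_+(\{e\}))-f_c(\mathcal P).\tag{3}$$

The *complement* of $D$ is $\{\mathcal E\setminus S\mid S\in D\}$. Lower tolerances for $D$ and $c$ are upper tolerances for the complement and $-c$.

### 2.2. Iterated Single Tolerances

Let $E=\{e_1,\dots,e_k\}\subseteq S^\star$ be ordered. For $i=1,\dots,k$, let $\alpha_{e_i}$ be the single upper tolerance of $e_i$ under the current costs, and add $\alpha_{e_i}$ to the cost of $e_i$. The solution $S^\star$ stays optimal throughout, so $\alpha(E)\le u_{\mathcal P}(E)$. We call $\alpha$ a *greedy vector*.

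The family $D$ is *upper greedy* if $\alpha(E)=u_{\mathcal P}(E)$ for all $c$, all optimal $S^\star$, all $E\subseteq S^\star$ and all orders. *Lower greedy* is defined in the same way with cost decreases. The family is *greedy* if it has both properties.

### 2.3. Faces and Triangles

We identify a set $A$ with its incidence vector $\chi_A$, and write $\chi_e$ for $\chi_{\{e\}}$. A *face* of $D$ is the set of optimal solutions for some cost vector, that is, the vertex set of a nonempty face of $\operatorname{conv}(D)$. Dimensions, facets, edges and neighbours refer to this polytope.

We use standard facts on polytopes [13], in particular the following two.

**(F1)** A two-dimensional face projects injectively onto two coordinates, so it is a triangle or a parallelogram. If $S_1,S_2$ are the neighbours of $S_0$ in a parallelogram, the fourth member is $\chi_{S_1}+\chi_{S_2}-\chi_{S_0}$. Hence no element changes along both sides at $S_0$.

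**(F2)** Let $S_0,S\in D$. Then $\chi_S-\chi_{S_0}$ is a nonnegative combination of the edge directions at $S_0$. If $S_1$ is a neighbour of $S_0$, it is also a real multiple of $\chi_{S_1}-\chi_{S_0}$ plus a nonnegative combination of vectors $\chi_{S'}-\chi_{S_0}$. Here $S'\ne S_1$ ranges over the neighbours of $S_0$ that lie in a two-dimensional face with $S_0$ and $S_1$.

A *triangle* always means a face with three members. An element *marks* a member of a triangle *positively* if it lies in that member only, and *negatively* if it lies in exactly the other two. Each element that is not constant in the triangle marks exactly one member.

A triangle has *pattern* $(\sigma_1,\dots,\sigma_j)$, where $j\in\{2,3\}$, if $j$ different members are marked with the signs $\sigma_1,\dots,\sigma_j$. It may have several patterns. It is *mixed* if it has pattern $(+,-,-)$ or $(-,+,+)$. Complementation reverses all signs.

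### 2.4. Operations and Special Families

The *projection* of $D$ onto $A$ is $D|A:=\{S\cap A\mid S\in D\}$. The *direct sum* of families $D_1,D_2$ on disjoint ground sets is $\{S_1\cup S_2\mid S_1\in D_1,\ S_2\in D_2\}$.

Two distinct nonconstant elements are *twins* if they lie in the same members. A family without constant elements and twins is *reduced*. The *reduction* of $D$ arises by deleting the constant elements and keeping one element of each class of twins. This preserves dimensions, inclusions between members, triangles and patterns.

A *clutter* is a family in which no member contains another. Spanning trees, assignments, tours and simple $s$–$t$ paths form clutters.

A *ring family* $L\subseteq2^V$ is a family closed under union and intersection. Let $V'=\{v'\mid v\in V\}$ be a disjoint copy of $V$. The corresponding *doubled ring family* is
$$\{X\cup(V\setminus X)'\mid X\in L\}.$$
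It records both sides of the cut $(X,V\setminus X)$. Optimizing over it is a closure problem, and hence a minimum cut problem [11].

Finally, the *paw* is the family $\Pi:=\{12,13,14,34\}$, where $ij$ stands for $\{i,j\}$. It is isomorphic to its complement.

## 3. Motivating Examples

**Example 1.** Let $D=\{\emptyset,\{z\},\{z,a\},\{z,b\},\{z,a,b\}\}$ with $c(z)=4$, $c(a)=1$ and $c(b)=2$. The optimal solution is $\emptyset$, and
$$l_{\mathcal P}(a)=5,\qquad l_{\mathcal P}(b)=6,\qquad l_{\mathcal P}(\{a,b\})=7.$$
The set tolerance is neither the maximum nor the sum of the single tolerances. Nevertheless, the iteration finds it in both orders, as $5+2$ and as $6+1$.

**Example 2.** Consider the Linear Assignment Problem (LAP) from [7, Example 1], with cost matrix
$$\begin{pmatrix}0&4&5\\7&0&6\\8&9&0\end{pmatrix}.$$
Let $E=\{e_1,e_2,e_3\}$ be the diagonal, which is optimal. The constraints in Eq. (1) reduce to
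$$\alpha_1+\alpha_2\le11,\quad\alpha_1+\alpha_3\le13,\quad\alpha_2+\alpha_3\le15,\quad\alpha_1+\alpha_2+\alpha_3\le18.$$
The vector $(4,6,8)$ shows that $u_{\mathcal P}(E)=18$. The iteration gives $13$ if it starts with $e_1$, and $15$ otherwise. Submodularity fails as well:
$$u_{\mathcal P}(E)+u_{\mathcal P}(e_1)=29>24=u_{\mathcal P}(\{e_1,e_2\})+u_{\mathcal P}(\{e_1,e_3\}).$$

## 4. Set Tolerances and Triangles

This section shows that the success of the iteration is decided by the two-dimensional faces. The following lemma provides the step from triangles to the whole family.

**Lemma 1.** *Let $S^\star\in D$, and let $E\subseteq S^\star$ contain no constant element.*

**a)** *If $D$ has no triangle with pattern $(+,-,-)$, there are $S_1,\dots,S_m\in D$ such that the sets $E\setminus S_j$ form a partition of $E$.*

**b)** *If $D$ has no triangle with pattern $(-,-)$, some $S\in D$ is disjoint from $E$.*

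**Proof:** We use induction on $|E|$. The case $E=\emptyset$ is trivial, and both hypotheses are inherited by faces.

Choose a neighbour $S_1$ of $S^\star$ for which $X:=E\setminus S_1$ is inclusion-maximal. By (F2), $X\neq\emptyset$.

Let $e\in E\setminus X$. Some member avoids $e$, whereas $S^\star$ and $S_1$ contain it. By (F2), there is a neighbour $S'$ of $S^\star$ that avoids $e$ and lies in a two-dimensional face $Q$ with $S^\star$ and $S_1$. Put $Y:=E\setminus S'$. As $e\in Y\setminus X$, the maximality of $X$ gives an element $d\in X\setminus Y$.

If $Q$ is a parallelogram, then $X\cap Y=\emptyset$ by (F1). If $Q$ is a triangle, then $d$ marks $S_1$ negatively, $e$ marks $S'$ negatively, and any element of $X\cap Y$ marks $S^\star$ positively.

**a)** In both cases $X\cap Y=\emptyset$, so $S'\in D_+(X)$. As $e$ was arbitrary, no element of $E\setminus X$ is constant in the face $D_+(X)$. Apply the induction hypothesis to this face, $S^\star$ and $E\setminus X$. The resulting members $S_2,\dots,S_m$ contain $X$, so the sets $E\setminus S_j$ with $j\ge2$ partition $E\setminus X$. Together with $E\setminus S_1=X$, they partition $E$.

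**b)** Here $Q$ must be a parallelogram, and its fourth member avoids $X\cup\{e\}$. The face $D_-(X)$ contains $S_1\supseteq E\setminus X$, so no element of $E\setminus X$ is constant in this face. Apply the induction hypothesis to $D_-(X)$, $S_1$ and $E\setminus X$. □

**Theorem 1.** *For a family $D$, the following statements are equivalent:*

**a)** *$D$ is upper greedy.*

**b)** *For all costs, all optimal $S^\star$ and all $A,B\subseteq S^\star$,*
$$u_{\mathcal P}(A\cup B)+u_{\mathcal P}(A\cap B)\le u_{\mathcal P}(A)+u_{\mathcal P}(B).$$

**c)** *The inequality in b) holds whenever $|A|=|B|=2$ and $|A\cap B|=1$.*

**d)** *$D$ has no triangle with pattern $(+,-,-)$.*

*If these statements hold, then*
$$u_{\mathcal P}(E)=\min\sum_{j=1}^m\big(f_c(D_-(E_j))-f_c(\mathcal P)\big),\tag{4}$$
*where the minimum is over all partitions $\{E_1,\dots,E_m\}$ of $E$. In particular, integer costs give integer set upper tolerances.*

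**Proof:**

"a) ⇒ b)" Let $\alpha$ be a greedy vector for an order of $A\cup B$ that begins with $A\cap B$. Restrictions of $\alpha$ satisfy the constraints in Eq. (1). Hence
$$u_{\mathcal P}(A\cup B)+u_{\mathcal P}(A\cap B)=\alpha(A\cup B)+\alpha(A\cap B)=\alpha(A)+\alpha(B)\le u_{\mathcal P}(A)+u_{\mathcal P}(B).$$

"b) ⇒ c)" This is a special case.

"c) ⇒ d)" Assume that $\{S^\star,S_1,S_2\}$ is a triangle in which $a$ marks $S^\star$ positively, and $b,d$ mark $S_1,S_2$ negatively. Choose costs for which these three members are optimal and all others cost at least $4$ more. Then lower the costs of $b$ and $d$ by $1$ each.

Now $S^\star$ is optimal, $S_1$ and $S_2$ cost $1$ more, and all other members cost at least $4$ more. For $E=\{a,b,d\}$, the constraints in Eq. (1) reduce to
$$\alpha_a+\alpha_b\le1,\qquad\alpha_a+\alpha_d\le1.$$
Thus $u_{\mathcal P}(a)=u_{\mathcal P}(\{a,b\})=u_{\mathcal P}(\{a,d\})=1$ and $u_{\mathcal P}(E)=2$, which contradicts c).

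"d) ⇒ a)" Let $\alpha$ be a greedy vector for $E$, and let $F$ be the face of optimal solutions under the final costs. Then $S^\star\in F$.

Just after the cost of $e\in E$ has been raised, some optimal solution avoids $e$. Later steps do not increase its cost relative to $S^\star$, so it belongs to $F$. Hence no element of $E$ is constant in $F$.

By Lemma 1a), there are $S_1,\dots,S_m\in F$ such that the sets $E_j:=E\setminus S_j$ partition $E$. As $S_j\in F$, we have $\alpha(E_j)=c(S_j)-c(S^\star)$. Every $\beta$ that is feasible in Eq. (1) therefore satisfies
$$\beta(E)=\sum_j\beta(E_j)\le\sum_j\big(c(S_j)-c(S^\star)\big)=\alpha(E).$$
This proves a).

Finally, every feasible $\beta$ satisfies $\beta(X)\le f_c(D_-(X))-f_c(\mathcal P)$ for all $X\subseteq E$. This gives "$\le$" in Eq. (4). The partition just constructed gives "$\ge$", since $S_j\in D_-(E_j)$. □

Next we determine when the partition with one part always suffices, so that the first formula in Eq. (3) extends to sets.

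**Theorem 2.** *For a family $D$, the following statements are equivalent:*

**a)** *$u_{\mathcal P}(E)=f_c(D_-(E))-f_c(\mathcal P)$ for all costs and all subsets $E$ of optimal solutions.*

**b)** *The equation in a) holds whenever $|E|=2$.*

**c)** *$D$ has no triangle with pattern $(-,-)$.*

**Proof:** Clearly a) implies b).

"b) ⇒ c)" Assume that $b$ and $d$ mark two different members of a triangle negatively. The third member contains both. For costs whose optimal solutions form this triangle, $u_{\mathcal P}(\{b,d\})=0$. But no optimal solution avoids both elements, which contradicts b).

"c) ⇒ a)" The inequality "$\le$" always holds. Take $\alpha$ and $F$ as in the preceding proof. By Lemma 1b), some $S\in F$ avoids $E$. Thus
$$f_c(D_-(E))-f_c(\mathcal P)\le c(S)-c(S^\star)=\alpha(E)\le u_{\mathcal P}(E).\qquad\square$$

Complementation gives the counterparts for lower tolerances.

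**Corollary 1.** *Theorems 1 and 2 hold for lower tolerances, with $\mathcal E\setminus S^\star$, $D_+$, $(-,+,+)$ and $(+,+)$ in place of $S^\star$, $D_-$, $(+,-,-)$ and $(-,-)$. In particular, $D$ is greedy if and only if it has no mixed triangle.*

## 5. Faces of Greedy Families

Faces and complements of greedy families are greedy by Corollary 1. The same is true for projections.

**Lemma 2.** *Every triangle of $D|A$ is the projection of a triangle of $D$. In particular, projections of greedy families are greedy.*

**Proof:** Let $\Delta$ be a triangle of $D|A$. Its preimage is a face of $D$. Choose a minimal face $G$ of $D$ that projects onto $\Delta$.

If $\dim G>2$, every point of $\operatorname{conv}(G)$ has the same image as some boundary point. Then some facet of $G$ has a two-dimensional image and so projects onto $\Delta$, a contradiction. Hence $\dim G=2$, and the projection is injective on $G$. Thus $G$ is a triangle, and it has every pattern of $\Delta$. □

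Let $W(D)$ be the space of all $w\in\mathbb R^{\mathcal E}$ for which $w(S)$ is the same for all $S\in D$. Then $\dim D=|\mathcal E|-\dim W(D)$. The nonzero vectors of $W(D)$ are called *relations*, and those with inclusion-minimal support are *elementary*. Every relation $w$ is a sum of elementary relations whose nonzero entries have the same signs as the corresponding entries of $w$ [12].

An elementary relation is *standard* if it is a multiple of some $\chi_A$ or of some $\chi_a-\chi_b$. The second case occurs exactly when $a$ and $b$ are twins.

**Theorem 3.** *For a family $D$, the following statements are equivalent:*

**a)** *$D$ is greedy.*

**b)** *Every elementary relation of every face of $D$ is standard.*

*If these statements hold, then $\operatorname{conv}(D)$ is described by constraints of the forms $x(A)\le k$, $x(A)\ge k$ and $x_a\le x_b$.*

**Proof:**

"b) ⇒ a)" Suppose that $a,b,d$ mark the three members of a triangle with signs $\sigma_1,\sigma_2,\sigma_3$. On the triangle, $\sigma_1x_a$, $\sigma_2x_b$ and $\sigma_3x_d$ are the indicator functions of the three members, up to additive constants. Thus $\sigma_1\chi_a+\sigma_2\chi_b+\sigma_3\chi_d$ is an elementary relation. By b), the signs are equal.

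"a) ⇒ b)" Assume that some greedy family $D$ has an elementary relation $w$ that is not standard. Choose $D$ with $n:=|\mathcal E|$ minimal and, subject to this, with $\dim D$ minimal. By Lemma 2, the support of $w$ is $\mathcal E$. Hence $W(D)=\mathbb Rw$ and $\dim D=n-1$.

For $n\le2$, every elementary relation of a set of 0/1 vectors is standard. For $n=3$, any two coordinates are affinely independent on $D$. By (F1), $D$ is then a triangle whose three elements mark different members. Their signs are equal, so $w$ is standard. Therefore $n\ge4$, and $D$ has at least $n$ facets.

**Step 1: There are four kinds of facets.** Let $G$ be a facet. By minimality, its elementary relations are standard. The space $W(G)$ has dimension two and contains $w$, so no coordinate vanishes on it.

Partition $\mathcal E$ into classes $K_1,\dots,K_t$ of coordinates that are proportional on $W(G)$. Up to scaling, the elementary relations of $G$ are vectors $v_1,\dots,v_t$, where $v_i$ has support $\mathcal E\setminus K_i$. We scale them to have entries in $\{0,\pm1\}$. If $t=2$, their supports are complementary.

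Suppose that $t\ge3$. Comparing entries on $K_1$ and $K_2$, we may choose signs so that $v_3=v_1-v_2$. On a fourth class all three vectors would have odd entries, so $t=3$. As $v_1=v_2$ on $K_3$, one of the three vectors has entries of both signs. It is then $\chi_a-\chi_b$, where $\{a\}$ and $\{b\}$ are classes. The elementary relation vanishing at $a$ has at least three nonzero entries, so it is $\pm\chi_{\mathcal E\setminus\{a\}}$.

Consequently, $W(G)$ is spanned by two elementary relations of one of the following kinds:

1. $\chi_K$ and $\chi_{\mathcal E\setminus K}$;
2. $\chi_a-\chi_b$ and $\chi_{\mathcal E\setminus\{a,b\}}$;
3. $\chi_a-\chi_b$ and $\chi_{\mathcal E\setminus\{a\}}$;
4. $\chi_a-\chi_b$ and $\chi_{a'}-\chi_{b'}$, where $\mathcal E=\{a,b,a',b'\}$.

A facet of kind 2, 3 or 4 consists of the members with $x_a=x_b$.

**Step 2: The vector $w$ takes exactly two values.** Suppose that no facet is of kind 1. Then each member is determined by the one equation of the affine hull together with equations $x_a=x_b$. The latter must have rank $n-1$, so the member is $\emptyset$ or $\mathcal E$. This contradicts $\dim D\ge3$.

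Hence $w=\lambda\chi_K+\mu\chi_L$ for a partition $\mathcal E=K\cup L$ with $1\le|K|\le|L|$. As $w$ is not standard, $\lambda\ne\mu$. Every facet of kind 1 belongs to this partition, and it minimizes or maximizes $x(K)$. So there are at most two facets of kind 1, and at least two other facets.

**Step 3: The two values are opposite.** Suppose that some facet is of kind 3. Then $w$ has a constant value $q$ outside $\{a,b\}$, and $w_a+w_b=q$. Since $w$ has no zero entry and takes only two values, $w_a=w_b=q/2$.

This determines the pair $\{a,b\}$. It also excludes kinds 2 and 4, which require two opposite entries in $w$. So only one facet is not of kind 1, a contradiction.

Thus kind 2 or kind 4 occurs, and $\lambda=-\mu$. Kind 4 requires $|K|=|L|=2$, and kind 2 requires $|K|=1$.

**Step 4: Both remaining cases are impossible.**

**Case 1:** $|K|=|L|=2$. There are at most two facets of kind 4, one for each pairing of $K$ with $L$. A facet of kind 1 has no constant element, so it satisfies $x(K)=1$. Hence $D$ has at most three facets, a contradiction.

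**Case 2:** $K=\{a\}$. The facets of kind 1 are among $\{x_a=0\}$ and $\{x_a=1\}$. The other facets have the form $\{x_a=x_b\}$ with $b\in L$.

If such a facet is defined by the inequality $x_a\le x_b$, it properly contains $\{x_a=1\}$, which is then not a facet. Likewise, a facet defined by $x_a\ge x_b$ excludes $\{x_a=0\}$. As $D$ has at least $n$ facets, all $n-1$ sets $\{x_a=x_b\}$ are facets, and their inequalities have the same direction. After complementation, we may assume that $x_a\le x_b$ for all $b\in L$.

Then $\mathcal E$ is the only member containing $a$, so $x(L)-x_a=n-2$ on $D$. Every other member therefore has the form $L\setminus\{b\}$. The facet $\{x_a=x_b\}$ thus has at most two members, although its dimension is $n-2\ge2$. This contradiction proves b).

For the last assertion, the elementary relations of $D$ describe its affine hull. Each facet $G$ has an elementary relation outside $W(D)$, and $G$ is the set of members minimizing or maximizing it. All these relations are standard. □

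We now make this description more precise. In a greedy family without twins, every elementary relation is a multiple of some $\chi_A$. We call these sets $A$ the *groups*. Elements that lie in no group are *free*, and $Z$ denotes the set of free elements. In a reduced family, all groups have at least two elements.

**Lemma 3.** *Let $D$ be a greedy family without twins.*

**a)** *The groups are pairwise disjoint.*

**b)** *If $D$ is reduced, every facet $G$ is of one of the following types:*

- *(i) $G$ has no twins, and its groups arise by splitting one group of $D$ into two.*
- *(ii) $G$ has no twins, and its groups are those of $D$ and one set $B\subseteq Z$.*
- *(iii) $G$ is defined by an inequality $x_a\le x_b$. The elements $a,b$ do not lie in the same group of $D$. If neither is free, both of their groups have size two.*

**c)** *If $D$ is reduced and $Z=\emptyset$, then $D$ is the direct sum of its projections onto the individual groups of size at least three and onto the union of the groups of size two.*

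**Proof:**

**a)** Suppose that different groups $A$ and $B$ intersect. Decomposing the relation $\chi_A-\chi_B$ into elementary relations of matching signs gives a group inside $A\setminus B$. This contradicts the minimality of $A$.

**b)** We have $\dim W(G)=\dim W(D)+1$. If $G$ has no twins, then by a) each group of $D$ is a union of groups of $G$, and $G$ has exactly one more group than $D$. This gives (i) or (ii).

Otherwise, let $a,b$ be twins in $G$, and put $v:=\chi_a-\chi_b$. As $D$ is reduced, $W(G)=W(D)+\mathbb Rv$. After renaming, $G$ is defined by $x_a\le x_b$.

Suppose that $a,b$ lie in the same group $A$ of $D$. Up to scaling, the only relation of $G$ supported in $A\setminus\{b\}$ is
$$\chi_A+v=2\chi_a+\chi_{A\setminus\{a,b\}}.$$
It is therefore elementary. For $|A|\ge3$ this contradicts Theorem 3. For $|A|=2$ it makes $a$ constant in $G$, which is impossible for a twin.

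Suppose that $a\in A$ and $b\in B$ for different groups $A,B$. In the same way,
$$\chi_A-\chi_B-v=\chi_{A\setminus\{a\}}-\chi_{B\setminus\{b\}}$$
is an elementary relation of $G$. It has entries of both signs, so Theorem 3 gives $|A|=|B|=2$.

**c)** By b), the affine hull and the facets can be described by constraints each of which involves only one of the listed sets. □

## 6. Classification

We first show that the reduction of a greedy clutter has no free elements. We then determine the summands in Lemma 3c).

**Lemma 4.** *In a greedy clutter, every element lies in the support of a nonnegative relation. In particular, a reduced greedy clutter has no free elements.*

**Proof:** We use induction on $\dim D$; dimension zero is trivial. The assertion holds for a family if it holds for its reduction. So let $D$ be reduced, and assume that $Z\ne\emptyset$.

Let $G$ be a facet, and write $W(G)=W(D)+\mathbb Rv$. By induction, $G$ has a relation that is positive on all of $\mathcal E$. All vectors in $W(D)$ vanish on $Z$, so the entries of $v$ on $Z$ are nonzero and have the same sign. In Lemma 3b), this excludes type (i). It forces $B=Z$ in type (ii), and $Z=\{a\}$ or $Z=\{b\}$ in type (iii).

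**Case 1:** $|Z|\ge2$. Every facet minimizes or maximizes $x(Z)$, so there are at most two facets. This contradicts $\dim D\ge|Z|\ge2$.

**Case 2:** $Z=\{z\}$. Then $\operatorname{conv}(D)$ is described by the group equations, the bounds $0\le x_z\le1$, and inequalities
$$x_b\le x_z\quad(b\in B^-),\qquad x_b\ge x_z\quad(b\in B^+).$$
The sets $B^-$ and $B^+$ are disjoint, as $D$ has no twins.

Let $a,a'$ be distinct elements of a group $A$. The polytope is bounded in direction $\chi_a-\chi_{a'}$, so $a\in B^-$ or $a'\in B^+$. Symmetrically, $a'\in B^-$ or $a\in B^+$. It follows that $A\subseteq B^-$ or $A\subseteq B^+$.

Since $D$ has no constant elements and $x(A)$ is constant, every member contains an element of $A$ and avoids another one. Thus $z$ lies in all members or in none, a contradiction. Hence there are no groups, and $D=\{\emptyset,\{z\}\}$. This is not a clutter. □

We use the following theorem of Gelfand, Goresky, MacPherson and Serganova [4]: a nonempty family of sets of equal size is the family of bases of a matroid if and only if every edge of its polytope is parallel to some $\chi_a-\chi_b$. We call such a family a *matroid* for short.

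**Lemma 5.** *Let $D$ be a reduced greedy family whose ground set is a single group. Then $D$ is a matroid or is isomorphic to the paw.*

**Proof:** We use induction on $n=|\mathcal E|$. All members have the same size $r$, and $\dim D=n-1$. If $r\in\{1,n-1\}$, then $D$ consists of all $r$-element sets and is a matroid.

If $n=4$ and $r=2$, then $D$ is the edge set of a graph on four vertices with at least four edges. It is not a 4-cycle, which has dimension two. So it is the paw, or $K_4$ with at most one edge removed. The latter families are matroids.

Let $n\ge5$. By Lemma 3b), each facet $G$ has no twins and has exactly two groups $B,B'$, which partition $\mathcal E$. Moreover, $G$ is the direct sum of $G|B$ and $G|B'$. This is trivial if one group is a singleton, and follows from Lemma 3c) otherwise.

By induction, each summand is a matroid or a paw. If no paw occurs in any facet, then $D$ is a matroid by [4], since every edge lies in a facet. It remains to exclude the paw.

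Assume that $G|B=\Pi$ with $B=\{1,2,3,4\}$. After complementation and renaming, we may assume that $x(B)\le2$ on $D$. Fix $T\in G|B'$. The three-dimensional face $H:=\{S\cup T\mid S\in\Pi\}$ is a facet of some four-dimensional face $Q$ that is not contained in $G$. Then $Q\cap G=H$.

Each $e\in B'$ is constant in $H$. Hence there are numbers $\lambda_e$ such that
$$x_e-\chi_T(e)=\lambda_e\,(2-x(B))\quad\text{on }Q.$$
As $x(\mathcal E)$ is constant, these numbers sum to $1$. Choose an element of $B'$ with $\lambda_e>0$, and call it $5$. Then $5\notin T$, and $\lambda_5\chi_B+\chi_5$ is a relation of $Q$.

Any relation of $Q$ supported in $B$ would be a relation of $\Pi$, and hence a multiple of $\chi_B$. But $x(B)$ is not constant on $Q$, so there is no such relation. Therefore $\lambda_5\chi_B+\chi_5$ is elementary, and Theorem 3 gives $\lambda_5=1$.

Consequently, $Q|\{1,\dots,5\}$ is the edge set of a graph that induces the paw on $B$ and in which vertex $5$ has a neighbour. Up to exchanging $3$ and $4$, one of the following cases applies.

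| Neighbours of $5$ | Weights of $1,\dots,5$ | Members of maximum weight |
|---|---|---|
| include $2$ | $(0,2,1,1,0)$ | $12,\ 25,\ 34$ |
| include $3$ but not $2$ | $(0,4,3,1,1)$ | $34,\ 35,\ 12$ |
| only $1$ | $(0,2,1,1,2)$ | $12,\ 15,\ 34$ |

In each case we obtain a triangle $\{pq,qs,tt'\}$ on five distinct elements. Here $p$ and $s$ mark the first two members positively, and $q$ marks the third negatively. This mixed triangle contradicts Lemma 2. □

**Lemma 6.** *Let $D$ be a reduced greedy family without free elements in which all groups have size two. Then $D$ is a doubled ring family.*

**Proof:** Let $e'$ be the partner of $e$ in its group. By Lemma 3b), $\operatorname{conv}(D)$ is described by the equations $x_e+x_{e'}=1$, the bounds $0\le x_e\le1$, and a set $\mathcal C$ of inequalities $x_a\le x_b$.

The point $(\frac12,\dots,\frac12)$ is feasible and satisfies all inequalities in $\mathcal C$ with equality. So the face on which they are all tight contains a member $V$ of $D$. This member contains exactly one element of each group.

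Each inequality $x_a\le x_b$ in $\mathcal C$ has both elements in $V$ or both outside $V$. In the second case it is equivalent to $x_{b'}\le x_{a'}$, which has both elements in $V$. The subsets of $V$ satisfying these inequalities form a ring family, and $D$ is its doubling. □

**Theorem 4.** *For a clutter $D$, the following statements are equivalent:*

**a)** *$D$ is greedy.*

**b)** *For all costs and every optimal solution $S^\star$, the set upper tolerance is submodular on the subsets of $S^\star$, and the set lower tolerance is submodular on the subsets of $\mathcal E\setminus S^\star$.*

**c)** *The reduction of $D$ is a direct sum of a matroid, a doubled ring family and copies of the paw, where any of the summands may be absent.*

**Proof:**

"a) ⇔ b)" This is Theorem 1 together with Corollary 1.

"a) ⇒ c)" The reduction is a greedy clutter, so it has no free elements by Lemma 4. Decompose it by Lemma 3c). The summands are greedy by Lemma 2, and they are identified by Lemmas 5 and 6. A direct sum of matroids is a matroid.

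"c) ⇒ a)" In a triangle of a direct sum, only one summand varies. So it suffices to show that no summand has a mixed triangle.

**Case 1:** A matroid. A mixed triangle has two members $S,S'$ with $|S\setminus S'|\ge2$. They are neighbours, which contradicts [4].

**Case 2:** A doubled ring family. Faces of a ring family are ring families, because $c(X\cup Y)+c(X\cap Y)=c(X)+c(Y)$. A ring family with three members is a chain, and no element marks its middle member. After doubling, $v$ and $v'$ mark the same member, so one member remains unmarked.

**Case 3:** The paw. The three elements of a mixed pattern lie all inside or all outside one member. But every member of the paw has two elements and avoids two elements. □

Our last result determines when both formulas in Eq. (3) extend to sets. It does not require $D$ to be a clutter.

**Theorem 5.** *For a family $D$, the following statements are equivalent:*

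**a)** *For all costs, the formulas*
$$u_{\mathcal P}(E)=f_c(D_-(E))-f_c(\mathcal P),\qquad l_{\mathcal P}(E)=f_c(D_+(E))-f_c(\mathcal P)$$
*hold for all sets $E$ on which the respective tolerance is defined.*

**b)** *Every triangle of $D$ is a chain under inclusion.*

**c)** *The reduction of $D$ is a direct sum of a ring family and copies of $\{\{a\},\{b\}\}$, where any of the summands may be absent.*

**Proof:**

"a) ⇔ b)" At least two members of each triangle are marked. A triangle has neither pattern $(+,+)$ nor pattern $(-,-)$ exactly if one member is marked only positively, one only negatively, and the third not at all. This means that it is a chain. Now apply Theorem 2 and Corollary 1.

"c) ⇒ b)" Each triangle comes from the ring family, and so it is a chain.

"b) ⇒ c)" Property b) implies that $D$ is greedy. It passes to faces and, by Lemma 2, to projections.

We first show that a family with property b) has no elementary relation with $n\ge3$ nonzero entries. Take a counterexample with $n$ minimal, and project onto the support. By Theorem 3, we obtain a reduced family whose ground set is a single group.

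If $n=3$, this family is a triangle of sets of equal size, contrary to b). If $n\ge4$, every facet splits the ground set into two groups, each of size at most two by minimality. Thus $n=4$, and each facet is given by $x(B)=1$ for one of the three partitions into two pairs. This is impossible, as a three-dimensional polytope has at least four facets.

Now let $D$ be reduced. Its groups are pairs. If two elements $a,b$ do not form a group, then $D|\{a,b\}$ is two-dimensional. Hence neither $x_a+x_b\le1$ nor $x_a+x_b\ge1$ is valid on $D$, since otherwise this projection would be a triangle that is not a chain.

This excludes facets of type (ii) with $|B|=2$, and larger sets $B$ were excluded above. It also excludes facets of type (iii) that involve an element of a group, as we see by substituting its partner.

Thus $\operatorname{conv}(D)$ is described by the group equations, the bounds $0\le x_e\le1$, and inequalities $x_a\le x_b$ between free elements. This proves c). □

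## 7. Discussion of Examples

In a greedy family, Eq. (3) computes a set tolerance of $k$ elements with $k$ further optimizations, each over a set $D_-(\{e\})$ or $D_+(\{e\})$. By Theorem 4, this applies to the MSTP and to all doubled ring families. The family in Example 1 is a ring family, so Theorem 5 also explains why its set lower tolerance equals the cost of including both elements.

**Example 3.** *(Continuation of Example 2)* Forbidding the cells $(2,3)$ and $(3,2)$ leaves a triangle. It consists of the identity and the transpositions $(1\,2)$ and $(1\,3)$. The cells $(1,1),(2,2),(3,3)$ give pattern $(+,-,-)$, and the cells $(3,3),(1,1),(1,2)$ give pattern $(-,+,+)$.

This triangle occurs in every LAP of size at least three, so these problems are neither upper nor lower greedy. Their polytopes are nevertheless described by cardinality constraints. Hence the last assertion of Theorem 3 has no converse.

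**Example 4.** *(The paw)* The paw is not a matroid, since element $1$ of the member $12$ cannot be exchanged for an element of $34$. Its only group has four elements, so it is neither a proper direct sum nor a doubled ring family. Thus it cannot be omitted from Theorem 4. For $c=(3,0,2,2)$, the optimal solution is $12$, and
$$u_{\mathcal P}(1)=u_{\mathcal P}(2)=u_{\mathcal P}(\{1,2\})=1.$$

**Example 5.** *(The hypotheses of Theorem 4)* Every family of two-element sets is upper greedy, because pattern $(+,-,-)$ requires a member with at least three elements. The clutter $\{12,23,45\}$ is not lower greedy. Hence the classification needs both kinds of tolerance.

It also needs the clutter assumption. The family in Example 1 is greedy and reduced, but its members have different sizes, so it is not of the form in Theorem 4c).

## 8. Conclusions and Future Work

For cost functions of type sum, triangular faces decide whether iterating single tolerances always yields the set tolerances. Among clutters, the iteration is always exact for both tolerances precisely for direct sums of matroids, doubled ring families and paws, up to constant and duplicated elements. The following questions remain open:

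- Can the greedy families that are not clutters be listed explicitly? Theorem 3 characterizes them only through their faces.
- For which families does every set admit at least one order in which the iteration is exact? Example 2 shows that the LAP is not such a family.
- What are the corresponding classifications for cost functions of type product and type MAX?
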